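\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode,tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Approximate Logit Rank Supports Proper Learning\\ up to a Sharp Quasi-Polynomial Threshold}
\author{Claude}
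\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Liu and Shetty proved that a language model of logit rank exactly $d$ can be learned from logit queries in polynomial time. Their learner is \emph{proper}: it outputs a linear recurrent model, called an ISAN, of dimension $d$. Their later algorithm tolerates approximate rank but is improper.

We give a polynomial-time learner that is both proper and robust. On sequences of length $T$, it turns an error $\delta$ in the rank assumption into a logit error of $\poly(d,T)\cdot d^{\frac12\log_2T}\delta$ on most sequences. We prove that the exponent $\frac12\log_2T$ is asymptotically optimal, including its constant, even for unbounded running time and output dimension superpolynomial in $d$ and $T$. The same bounds give an approximate version of the equivalence between low logit rank and ISANs.
\end{abstract}

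\section{Introduction}

Recovering a small state machine from a black box is one of the oldest problems in learning theory \citep{angluin}. \citet{gls1} brought this problem to language models. They observed that the matrix of a model's logits, with histories as rows and futures as columns, is nearly of low rank. For exact rank $d$ they proved two theorems. The model is a time-varying Input Switched Affine Network (ISAN) of dimension $d$, and an ISAN close to it can be found with polynomially many logit queries. They asked whether the theory extends to approximate rank, and for which notions of approximation.

\citet{gls2} then gave a learner that tolerates inverse-polynomial average error. Its output is a sampling procedure that need not be an ISAN. This gives up a useful part of the first result: a $d$-dimensional state, updated linearly by each token, from which the logits are read linearly. We ask how much error can be tolerated while keeping that conclusion.

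\subsection{Error Accumulates Across Cuts}

Approximate rank is a separate statement about each place where a sequence can be cut into a history and a future. An ISAN has to factor the logits at all cuts at once. For exact rank the separate factorizations automatically fit together. For approximate rank, repairing one cut disturbs the others. Our results measure the total cost.

\begin{tcolorbox}[colback=blue!10]
\centering
In the worst case, each doubling of the sequence length multiplies the error by about $\sqrt d$.
\end{tcolorbox}

\subsection{Our Contributions}

\paragraph{A Robust Proper Learner.}
Theorem~\ref{thm:learn} runs in time $\poly(d,|\Sigma|,T,1/\epsilon)$ and returns an ISAN of dimension $d$. Its expected total variation error is at most $\epsilon+2T\Lambda\delta$, where
\begin{equation}\label{eq:Lambda}
\Lambda=12(d+1)^2\,(34\sqrt d)^{\lceil\log_2T\rceil}.
\end{equation}
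There is no assumption on condition numbers or on the size of the logits. The rank assumption only has to hold on most sequences obtained by splicing samples at $\lceil\log_2T\rceil$ points. For exact rank, $\delta$ can be taken arbitrarily small, which recovers the main theorem of \citet[Theorem 4.4]{gls1}.

\paragraph{A Matching Lower Bound.}
Theorem~\ref{thm:lower} gives models whose logit matrices are entrywise within $d^{-(1/2-o(1))\log_2T}$ of rank $d$, but which are far from every ISAN of dimension up to $2^{(T\log d)^2}$. So $\log\Lambda$ is optimal up to a factor $1+o(1)$. The number of splice points is optimal up to an additive constant. In particular, the polynomial error amplification that is possible for improper learning is impossible in Theorem~\ref{thm:learn}.

\paragraph{Scope.}
Our hypothesis is stronger than that of \citet{gls2}, so their theorem remains preferable when any sampler will do. The sharp constant is proved for $\log T=o(\log d)$ and large alphabets. For the binary alphabet we obtain $d^{\Omega(\log\min\{d,T\})}$. The lower bounds for logit error and KL divergence hold against all ISANs of the stated dimension. The lower bound for total variation also requires a bound on the ISAN's last-token logits (Remark~\ref{rem:rigid}).

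\subsection{Related Work}

\paragraph{Learning Sequence Models from Queries.}
Exact query learning of weighted automata is classical \citep{beimel}. \citet{mahajan} and \citet{lm} use conditional queries to learn models whose probabilities have low rank. ISANs were introduced by \citet{foerster}. The closest results to ours are the two papers on logit rank discussed above.

\paragraph{Cross Approximation of Tensors.}
The logits of an ISAN form a tensor train, and our learner is a version of tensor-train cross approximation \citep{ot}. \citet{sav} analyzed this method along a balanced tree, losing at each level a factor of order $d$ times a condition number. \citet{osinsky} removed the condition number with truncated pseudo-inverses. The balanced tree and the regularization in our algorithm come from these works, and Theorem~\ref{thm:equiv} is a close relative of Osinsky's theorem. Those bounds use maximum-volume submatrices of exponentially large matrices, whereas our learner must choose its rows and columns from samples. To do so we use a thresholded volume search in the style of \citet{sg}, oversampling by exchange steps \citep{fedorov,mo}, and sample compression \citep{lw}.

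\paragraph{Ideas Behind the Lower Bound.}
Our hard models combine the Newton iteration for matrix inversion \citep{schulz} with small-bias sets \citep{nn}. Iterative solvers have been used before to reduce error in branching programs, for example by \citet{cdrst} and \citet{pv}. Here the iteration makes a hard function almost insensitive to each single place where it is evaluated.

\section{Setup and Notation}

A language model $M$ is a distribution of full support on $\Sigma^T$, with $T\ge2$. We write $\log$ for the base-$2$ logarithm and set $\ell=\lceil\log T\rceil$. Juxtaposition of sequences denotes concatenation. For $|h|<T$, the mean-centered logits are
\[
L_M[z\mid h]=\ln\Pr\nolimits_M[z\mid h]-\frac1{|\Sigma|}\sum_{z'\in\Sigma}\ln\Pr\nolimits_M[z'\mid h].
\]
A \emph{logit query} at $h$ returns $L_M[\cdot\mid h]$. For $0\le t<T$, the \emph{logit matrix} $\calL_t$ has rows $h\in\Sigma^t$, columns $(f,z)$ with $|f|<T-t$ and $z\in\Sigma$, and entries $L_M[z\mid hf]$. Running times count arithmetic operations on reals, and we allow sampling from a softmax. Thus $T$ queries produce a sample from $M$.

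\begin{definition}[Time-Varying ISAN; \citealp{gls1}]
An ISAN of dimension $d$ consists of $\xi_0\in\R^d$ and matrices $A_{z,t}\in\R^{d\times d}$, $B_t\in\R^{\Sigma\times d}$. At step $t$ it draws $x_t\sim\softmax(B_t\xi_{t-1})$ and sets $\xi_t=A_{x_t,t}\xi_{t-1}$.
\end{definition}

For $S\subseteq[T-1]$, cut $[T]$ after each position in $S$. Fill each resulting interval with the corresponding tokens of its own independent sample from $M$. We call the law of this sequence $M_S$.

\begin{definition}[Approximate Logit Rank]\label{def:rank}
The model $M$ is \emph{$(d,\delta)$-low rank on $k$-splices with failure probability $p$} if there are matrices $\wh\calL_0,\dots,\wh\calL_{T-1}$ of rank at most $d$ with the following property. For every $S$ with $|S|\le k$, with probability at least $1-p$ over $x\sim M_S$,
\begin{equation}\label{eq:good}
\bigl|L_M[z\mid x_{1:s}]-\wh\calL_t\bigl(x_{1:t},(x_{t+1:s},z)\bigr)\bigr|\le\delta
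\qquad\text{for all }0\le t\le s<T,\ z\in\Sigma.
\end{equation}
If \eqref{eq:good} holds for every $x$, we simply call $M$ \emph{$(d,\delta)$-low rank}.
\end{definition}

By Markov's inequality, it suffices that the left side of \eqref{eq:good} has mean at most $\delta p/(T^2|\Sigma|)$ for each $S,s,t$, with $z$ uniform. So the definition covers average error as well as entrywise error.

We compare two models by their \emph{logit error},
\[
\Delta_x(M,M')=\max_{s<T,\ z\in\Sigma}\bigl|L_M[z\mid x_{1:s}]-L_{M'}[z\mid x_{1:s}]\bigr|,
\qquad \Delta(M,M')=\max_x\Delta_x(M,M').
\]
Changing logits by at most $\eta$ changes each log-probability by at most $2\eta$. Hence $|\ln M(x)-\ln M'(x)|\le2T\Delta_x(M,M')$, and for every $\eta\ge0$,
\begin{equation}\label{eq:tv}
\KL(M\|M')\le2T\Delta(M,M'),\qquad
\TV(M,M')\le\Pr_{x\sim M}[\Delta_x(M,M')>\eta]+2T\eta .
\end{equation}

\section{Theoretical Results}

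We first state when a nearby ISAN exists, then when it does not, and finally how to find one. All proofs are in Appendix~\ref{app}. Throughout, $\Lambda$ is given by \eqref{eq:Lambda}. Note that $\Lambda=d^{(1/2+o(1))\log T}$ as $d,T\to\infty$.

\subsection{An Approximate Low Rank Generative Model}

\citet[Theorem 4.3]{gls1} showed that $M$ is an ISAN of dimension $d$ if and only if every $\calL_t$ has rank at most $d$. It follows that a model within logit error $\delta$ of such an ISAN is $(d,\delta)$-low rank. The converse costs a factor $\Lambda$.

\begin{theorem}[Approximate Equivalence]\label{thm:equiv}
If $\delta>0$ and $M$ is $(d,\delta)$-low rank, then some ISAN $M'$ of dimension $d$ satisfies $\Delta(M,M')\le\Lambda\delta$. In particular, $\KL(M\|M')\le2T\Lambda\delta$.
\end{theorem}

\subsection{Limits of Representation Power}

Below, $c>0$ is a sufficiently small absolute constant.

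\begin{definition}[Hard Models]
A model $M$ is \emph{$\chi$-hard} if every ISAN $M'$ of dimension $W\ge2$ satisfies the following.
\begin{enumerate}
\item If $\log W\le\chi$, then $\Delta(M,M')>1/8$ and $\KL(M\|M')\ge c$.
\item If the last-token logits of $M'$ lie in $[-\lambda,\lambda]$, where $\lambda\ge1$ and $\lambda\log W\le\chi$, then $\TV(M,M')\ge c$.
\end{enumerate}
\end{definition}

\begin{theorem}[Optimality of the Amplification Factor]\label{thm:lower}
The following models exist, and their last-token logits lie in $[-1/2,1/2]$.
\begin{enumerate}
\item[(a)] If $s=\min\{d,T\}$ is sufficiently large, there is a model on $\{0,1\}^T$ that is $(d,d^{-c\log s})$-low rank and $s^c$-hard.
\item[(b)] If $T\to\infty$ and $\log T=o(\log d)$, there is a model of length $T$ over a finite alphabet that is $(d,d^{-(1/2-o(1))\log T})$-low rank and $(T\log d)^2$-hard.
\item[(c)] For every $p>0$, the model in (b) can be chosen to be also $(d,0)$-low rank on $(\lfloor\log T\rfloor-3)$-splices with failure probability $p$.
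\end{enumerate}
\end{theorem}

Under the average-case definition of \citet{gls2}, the models in (a) can have error $2^{-\Omega(T)}$; see Remark~\ref{rem:avg}.

\subsection{Provable Guarantees for Proper Learning}

The next theorem is the main result.

\begin{theorem}[Robust Proper Learning]\label{thm:learn}
There is an algorithm that takes $d\ge1$, $\delta>0$, $\epsilon\in(0,1/2)$ and logit query access to $M$, uses $\poly(d,|\Sigma|,T,1/\epsilon)$ time and queries, and returns an ISAN $M'$ of dimension $d$ with the following guarantee. For some $N=O\bigl(\frac{dT}\epsilon\log\frac{dT|\Sigma|}\epsilon\bigr)$, if $M$ is $(d,\delta)$-low rank on $\ell$-splices with failure probability $p\le\epsilon/(2TN^{\ell+1})$, then
\begin{equation}\label{eq:main}
\Pr_{M',\ x\sim M}\bigl[\Delta_x(M,M')>\Lambda\delta\bigr]\le\epsilon,
\qquad\text{and hence}\qquad
\E[\TV(M,M')]\le\epsilon+2T\Lambda\delta .
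\end{equation}
In particular, this holds for every $(d,\delta)$-low rank model.
\end{theorem}

The first inequality in \eqref{eq:main} is optimal regardless of running time. Suppose it held with $\Lambda'(d,T)$ in place of $\Lambda$. Taking $\epsilon<\min_xM(x)$, some output would satisfy $\Delta(M,M')\le\Lambda'\delta$. Theorem~\ref{thm:lower}(b) then forces $\Lambda'\ge d^{(1/2-o(1))\log T}$ in its range of parameters. By part (c), no finite $\Lambda'$ works in that range if $\ell$-splices are replaced by $(\ell-4)$-splices, however small $p>0$ is required to be.

The theorem also applies to an exact ISAN seen through an inexact oracle.

\begin{corollary}[Finite Precision]\label{cor:bits}
Let $M_0$ be an ISAN of dimension $d$. Suppose the oracle rounds its logits to $\frac12\ell\log d+O(\log(dT/\epsilon))$ bits after the binary point. Then an ISAN $M'$ of dimension $d$ with $\E[\TV(M_0,M')]\le2\epsilon$ can be learned in time $\poly(d,|\Sigma|,T,1/\epsilon)$.
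\end{corollary}

\section{Conclusions}

Proper learning of low logit rank models survives quasi-polynomially small error, and the exponent of this tolerance cannot be improved. Three questions remain.
\begin{itemize}
\item Is the precision in Corollary~\ref{cor:bits} necessary for efficient proper learning? A good ISAN exists in that setting, so Theorem~\ref{thm:lower} does not apply.
\item What is the optimal exponent for the binary alphabet, and when $T$ is much larger than $d$?
\item Does the total variation lower bound hold against ISANs with unbounded logits?
\end{itemize}

\appendix
\section{Deferred Proofs}\label{app}

For lists $U,V$ of rows and columns, $Z(U,V)$ is the corresponding submatrix of $Z$. Lists may have repeated entries or be empty. Empty sums are $0$ and empty determinants are $1$. Unmarked norms are Euclidean or spectral.

\subsection{Approximate Equivalence Between ISANs and Low Logit Rank}

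We begin with a single cut. The next lemma reconstructs each entry of a nearly low-rank matrix from a few perturbed entries of its row and column.

\begin{lemma}[Stable Cross]\label{lem:cross}
Let $Z$ be a matrix with at most $n$ rows and columns. Let $\delta>0$ and $e\ge6(d+1)^2\delta$. There is a deterministic $\poly(n,d)$-time procedure that either aborts or returns lists $U,V$ of at most $2d$ nonzero rows and columns of $Z$, and a matrix $R\in\R^{V\times U}$ of rank at most $d$, with the following property. For every row $u$ and column $v$, every row vector $\phi$ and every column vector $\psi$,
\begin{equation}\label{eq:stable}
\norm{\phi-Z(u,V)}_\infty\le e,\quad \norm{\psi-Z(U,v)}_\infty\le e
\quad\Longrightarrow\quad |\phi R\psi-Z(u,v)|\le17\sqrt d\,e .
\end{equation}
The procedure does not abort if $Z$ is entrywise within $\delta$ of a matrix of rank at most $d$. Moreover, $R$ is a fixed function of the submatrix on $U,V$ and at most $d$ further nonzero rows $U_0$ and columns $V_0$.
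\end{lemma}

\begin{proof}
\emph{Step 1: a rank-$d$ approximation.}
Let $\tau=3(d+1)^2\delta$. Define the volume of an $r\times r$ submatrix $H_0=Z(U_0,V_0)$ to be $|\det H_0|/\tau^r$. When $H_0$ is invertible, put
\[
\alpha_u=Z(u,V_0)H_0^{-1},\qquad \alpha'_v=H_0^{-1}Z(U_0,v),\qquad Z_0(u,v)=\alpha_uH_0\alpha'_v .
\]
By Cramer's rule and the Schur complement formula, the following moves multiply the volume by the stated factors:
\begin{itemize}
\item replacing row $i$ by $u$, or column $i$ by $v$: $|(\alpha_u)_i|$ or $|(\alpha'_v)_i|$, respectively;
\item adding row $u$ and column $v$: $|Z(u,v)-Z_0(u,v)|/\tau$;
\item deleting row $i$ and column $j$: $\tau|(H_0^{-1})_{ji}|$.
\end{itemize}
When $r\le d$, make any move whose factor exceeds $2$, and stop if there is none. When $r=d+1$, make a deletion whose factor exceeds $2$, and abort if there is none. On stopping, we have $r\le d$ and, for all $u,v$,
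\begin{equation}\label{eq:step1}
\norm{\alpha_u}_\infty\le2,\qquad\norm{\alpha'_v}_\infty\le2,\qquad|Z(u,v)-Z_0(u,v)|\le2\tau\le e .
\end{equation}

Suppose $Z$ is within $\delta$ of rank $d$, and $r=d+1$. Then $H_0-E$ is singular for some $E$ with entries bounded by $\delta$, so $w=H_0^{-1}Ew$ for some $w\ne0$. Taking maximum norms shows that some entry of $H_0^{-1}$ has absolute value at least $1/((d+1)^2\delta)=3/\tau$. So the search does not abort.

It remains to choose a good starting point. Gaussian elimination with complete pivoting writes $Z=\sum_i\pi_ia_ib_i^\top$, with at most $n$ terms, $\norm{a_i}_\infty,\norm{b_i}_\infty\le1$ and $|\pi_{i+1}|\le2|\pi_i|$. The submatrix of the first $r$ pivots has determinant $\pm\pi_1\cdots\pi_r$. By the Cauchy--Binet formula and Hadamard's inequality, every $r\times r$ minor has absolute value at most $2^nr^r2^{nr}|\pi_1\cdots\pi_r|$. Start from the pivot submatrix of largest volume among the sizes $0\le r\le\min\{d+1,\operatorname{rank}Z\}$. The volume can then grow by at most $2^{O(n^2)}$, so there are $O(n^2)$ moves.

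If the search stops at $r=0$, return empty lists. In that case \eqref{eq:step1} gives \eqref{eq:stable}. From now on assume $r\ge1$.

\emph{Step 2: oversampling.}
Let $U$ be $U_0$, padded by repetitions to length $2d$, and let $\Gamma=\sum_{u\in U}\alpha_u^\top\alpha_u$. Initially $\Gamma\succeq I_r$. Call $\alpha_u\Gamma^{-1}\alpha_u^\top$ the leverage of $u$. While some row has leverage greater than $3$, append it to $U$, update $\Gamma$, and then remove a member of least leverage.

Appending multiplies $\det\Gamma$ by more than $4$. The $2d+1$ leverages of the members then sum to $r\le d$, so the removal multiplies $\det\Gamma$ by more than $1/2$. By \eqref{eq:step1}, $\det\Gamma\le(8d)^d$ after each exchange. Hence there are at most $d\log(8d)$ exchanges. Only rows with $\alpha_u\neq0$ are ever selected.

At the end, for any row $u$, the vector $a=(\alpha_{u'}\Gamma^{-1}\alpha_u^\top)_{u'\in U}$ satisfies $\sum_{u'}a_{u'}\alpha_{u'}=\alpha_u$ and $\norm a^2\le3$. Construct $V$ in the same way, and set $H=Z_0(U,V)$. Then for each $u,v$ there are $a,b$ of norm at most $\sqrt3$ with
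\[
Z_0(u,V)=a^\top H,\qquad Z_0(U,v)=Hb,\qquad Z_0(u,v)=a^\top Hb .
\]

\emph{Step 3: regularization.}
Let $g=\sqrt{8d}\,e$ and $R=H^\top(HH^\top+g^2I)^{-1}$. This matrix has rank at most $d$. The singular value decomposition of $H$ gives
\[
\norm R\le\frac1{2g},\qquad\norm{HR}\le1,\qquad\norm{RH}\le1,\qquad\norm{HRH-H}\le\frac g2 .
\]
Write $\phi=a^\top H+\phi'$ and $\psi=Hb+\psi'$. By \eqref{eq:step1}, the entries of $\phi',\psi'$ are bounded by $2e$, so their norms are at most $g$. Therefore
\[
|\phi R\psi-a^\top Hb|
\le|a^\top(HRH-H)b|+|a^\top HR\psi'|+|\phi'RHb|+|\phi'R\psi'|
\le(2+2\sqrt3)g\le16\sqrt d\,e .
\]
Adding $|Z(u,v)-Z_0(u,v)|\le e$ proves \eqref{eq:stable}.
\end{proof}

Next we collect the logits at all positions into one function. Add to the alphabet a blank $\bot$ and a marked copy $z^\#$ of each token. For $|h|<T$, define
\[
F(h\,z^\#\bot^{T-|h|-1})=L_M[z\mid h],
\]
and let $F$ vanish on all other strings of length $T$. One logit query evaluates $F$. For lists $U,V$, we write $F(U,V)$ for the matrix $(F(uv))_{u,v}$ and $F(U,w,V)$ for $(F(uwv))_{u,v}$. The \emph{words} of $x\in\Sigma^T$ are the $T|\Sigma|$ strings $x_{1:s}z^\#\bot^{T-s-1}$ with $0\le s<T$ and $z\in\Sigma$.

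Form a binary tree of intervals with root $(0,T]$. A node $(s,t]$ with $t-s\ge2$ is split at $\mu=\lfloor(s+t)/2\rfloor$. Internal nodes have depth at most $\ell-1$, and each $\mu\in[T-1]$ splits exactly one node. Set
\[
e_j=6(d+1)^2\delta\,(34\sqrt d)^{\ell-j},\qquad\text{so that }2e_0=\Lambda\delta .
\]

\begin{algorithm}[h]
\caption{Building an ISAN from a Tree of Crosses}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $d$, $\delta$, logit queries to $M$, and a list $\calX_I$ of sequences for each internal node $I$.
\State Let $U_0$ and $V_T$ each consist of the empty string.
\For{each internal node $I=(s,t]$, from the root down, with depth $j$ and split point $\mu$}
\State Take as rows the strings $u\,w_{s+1:\mu}$, for $u\in U_s$ and $w$ a word of a member of $\calX_I$.
\State Take as columns the strings $w_{\mu+1:t}\,v$, for $v\in V_t$ and $w$ a word of a member of $\calX_I$.
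\State Query the matrix $Z$ of values of $F$ on these rows and columns.
\State Write $Z=Z^{1}+Z^{2}$, where $Z^{2}$ keeps only the column $\bot^{T-\mu}$, if present.
\State Apply Lemma~\ref{lem:cross} with $e=e_{j+1}$ to each $Z^{i}$, obtaining $(U^i_\mu,V^i_\mu,R^i_\mu)$.
\State Set $U_\mu=(U^1_\mu,U^2_\mu)$, $V_\mu=(V^1_\mu,V^2_\mu)$ and $R_\mu=\diag(R^1_\mu,R^2_\mu)$.
\EndFor
\State For each $t\in[T]$ and each letter $a$ of the enlarged alphabet, query $\Phi_t(a)=F(U_{t-1},a,V_t)$.
\State \textbf{Output:} $\wh F(w)=\Phi_1(w_1)R_1\Phi_2(w_2)\cdots R_{T-1}\Phi_T(w_T)$.
\end{algorithmic}
\end{algorithm}

Let $M'$ be the model that, after history $h$, draws $z$ with probability proportional to $\exp\wh F(hz^\#\bot^{T-|h|-1})$. If any call to Lemma~\ref{lem:cross} aborts, let $M'$ be uniform instead.

\begin{lemma}[The Output Is Proper]\label{lem:proper}
The model $M'$ is an ISAN of dimension $d$. Its parameters can be computed from the matrices $\Phi_t,R_t$ in polynomial time.
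\end{lemma}

\begin{proof}
The uniform model is an ISAN, so assume there was no abort. For $x\in\Sigma^T$ and $t<T$, define row vectors by $\xi_0=1$ and $\xi_t=\xi_{t-1}\Phi_t(x_t)R_t$. We claim that for $t\ge1$, $\xi_t$ vanishes on $U^2_t$, and its part on $U^1_t$ lies in the row space of $R^1_t$.

Every nonzero row of $Z^1$ is a string of ordinary tokens. So, by induction, $\xi_{t-1}$ is supported on strings $u\in\Sigma^{t-1}$. For these strings $F(ux_t\bot^{T-t})=0$. Hence $\xi_{t-1}\Phi_t(x_t)$ vanishes on $V_t^2$, which proves the claim.

Thus $\xi_t$ lies in a known subspace of dimension at most $d$. Given $x_t$, it is a linear function of $\xi_{t-1}$. Also, $\wh F(x_{1:t-1}z^\#\bot^{T-t})$ is a linear function of $\xi_{t-1}$ depending only on $z$ and $t$. Choosing bases for the subspaces and padding with zeros gives the ISAN.
\end{proof}

Fix an internal node $I=(s,t]$ with depth $j$ and split point $\mu$, and fix $U_s,V_t$. We say that a triple $(U,V,R)$ \emph{serves} $x$ at $I$ if, for all words $w$ of $x$, all $u\in U_s$ and $v\in V_t$, and all $\phi,\psi$,
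\[
\norm{\phi-F(uw_{s+1:\mu},V)}_\infty\le e_{j+1},\ \ \norm{\psi-F(U,w_{\mu+1:t}v)}_\infty\le e_{j+1}
\ \Longrightarrow\ |\phi R\psi-F(uw_{s+1:t}v)|\le e_j .
\]

\begin{lemma}[Error Propagation]\label{lem:prop}
If node $I$ is completed, then $(U_\mu,V_\mu,R_\mu)$ serves every member of $\calX_I$. If there is no abort and $x$ is served at every internal node, then $\Delta_x(M,M')\le\Lambda\delta$.
\end{lemma}

\begin{proof}
A nonzero entry of $Z^1$ has its marked letter in the column string. A nonzero entry of $Z^2$ has it in the row string. So the two matrices have disjoint sets of nonzero rows and disjoint sets of nonzero columns. It follows that $Z(\cdot,V^i_\mu)=Z^i(\cdot,V^i_\mu)$ and $Z(U^i_\mu,\cdot)=Z^i(U^i_\mu,\cdot)$. Applying \eqref{eq:stable} to both blocks and adding gives error at most $34\sqrt d\,e_{j+1}=e_j$. This proves the first claim.

For the second, fix a word $w$ of $x$. We show that at a node $(s,t]$ of depth $j$, the product $\Phi_{s+1}(w_{s+1})R_{s+1}\cdots R_{t-1}\Phi_t(w_t)$ is entrywise within $e_j$ of $F(U_s,w_{s+1:t},V_t)$. At a leaf they are equal. At an internal node, the $(u,v)$ entry of the product is $\phi R_\mu\psi$, where $\phi$ is row $u$ of the left child's product and $\psi$ is column $v$ of the right child's product. The induction hypothesis is exactly the premise in the definition of serving, so the bound follows.

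At the root this says $|\wh F(w)-F(w)|\le e_0$. Mean-centering at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Run Algorithm~\ref{alg} with $\calX_I=\Sigma^T$ at every node. Apart from zero rows and columns, $Z^1$ is a submatrix of $\calL_\mu$, so it is within $\delta$ of rank $d$. The matrix $Z^2$ has rank at most $1$. So there is no abort, and Lemmas~\ref{lem:proper} and~\ref{lem:prop} give the theorem.
\end{proof}

\subsection{Models That No Small ISAN Approximates}

The hard model writes a random block $(a,b)$ many times. It then emits a token whose bias is $(-1)^{\langle a,b\rangle}$. A small ISAN cannot compute this bias from the copies. The work lies in defining the bias on \emph{inconsistent} copies so that every logit matrix is very close to low rank.

Fix positive integers $n\ge32$, $K$, $P$ and $Q$. Put
\[
m=2^{K+1}-1,\qquad C=2n+3,\qquad\rho=\sqrt{5nP/Q},\qquad\theta=C\rho,
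\]
and assume $\theta\le1$. A \emph{block} is $y=(a,b)\in\{0,1\}^n\times\{0,1\}^n$, and $f(y)=(-1)^{\langle a,b\rangle}$.

Index matrices by $0,\dots,n$. Let $J$ have ones on the superdiagonal and zeros elsewhere, and define
\begin{equation}\label{eq:D}
D(y)=I-J+2J\,\diag(0,a_1b_1,\dots,a_nb_n),\qquad\Omega(y)=D(y)^{-1}.
\end{equation}
The superdiagonal entries of $D(y)$ are $-(-1)^{a_kb_k}$. So $\Omega(y)$ is upper triangular, with $\Omega(y)_{ij}=\prod_{i<k\le j}(-1)^{a_kb_k}$ for $i\le j$. In particular,
\[
\norm{D(y)}\le2,\qquad\norm{\Omega(y)}\le n+1,\qquad\Omega(y)_{0n}=f(y).
\]

Now consider $m$ blocks $y_1,\dots,y_m$. Call $g\in[m-1]$ a \emph{break} if $y_g\ne y_{g+1}$. We say that a break lies in a set of positions if both $g$ and $g+1$ do. Identify $[m]$ with the nodes of a complete binary tree, listed in in-order. A node $v$ of height $h\ge1$ has children $v^\pm=v\pm2^{h-1}$, and its subtree is $[v-2^h+1,v+2^h-1]$. Define
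\[
X_v=\Omega(y_v)\ \text{ at a leaf},\qquad
X_v=X_{v^-}+X_{v^+}-X_{v^-}D(y_v)X_{v^+}\ \text{ otherwise}.
\]
This is the Newton step $X\mapsto2X-XDX$, with each occurrence reading its own blocks. Let $X$ be the value at the root. For a leaf $i$, let $X^{[i]}$ be the value at the root when $X_i$ is replaced by zero.

\begin{lemma}[No Single Leaf Matters]\label{lem:newton}
Suppose there are $j$ breaks in total.
\begin{enumerate}
\item If all blocks in the subtree of one child of $v$ equal $y_v$, then $X_v=\Omega(y_v)$.
\item If the subtree of $v$ contains $j_v$ breaks, then $1+2\norm{X_v}\le C^{\max\{1,j_v\}}$.
\item For each leaf $i$, $\norm{X-X^{[i]}}\le(n+1)C^j$. If $X\ne X^{[i]}$, there are breaks $g_1,\dots,g_K$ with $|g_h-g_{h'}|>2^{h-1}$ whenever $h<h'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identities
\begin{equation}\label{eq:newton}
X_v=X_{v^-}+\bigl(I-X_{v^-}D(y_v)\bigr)X_{v^+}=X_{v^+}+X_{v^-}\bigl(I-D(y_v)X_{v^+}\bigr).
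\end{equation}
For part 1, the child in question has value $\Omega(y_v)$ by induction on height. So one of the brackets in \eqref{eq:newton} vanishes.

Part 2 is immediate at leaves and whenever part 1 applies. Otherwise, let $j^\pm\ge1$ count the breaks in the subtree of $v^\pm$ together with $v$. Then $j^-+j^+=j_v$, and by induction
\[
1+2\norm{X_v}\le(1+2\norm{X_{v^-}})(1+2\norm{X_{v^+}})\le C^{j^-}C^{j^+}.
\]

For part 3, let $v_h$ be the ancestor of $i$ at height $h$, and let $v'_h$ be its child off the path to $i$. By \eqref{eq:newton}, $X-X^{[i]}$ is a product, in some order, of $\Omega(y_i)$ and one factor for each $h\in[K]$. That factor is $I-X_{v'_h}D(y_{v_h})$ or $I-D(y_{v_h})X_{v'_h}$.

If there is no break between $v_h$ and $v_h'$, then $X_{v'_h}=\Omega(y_{v_h})$, by part 1 or because $v_h'$ is a leaf. The factor then vanishes. So if $X\ne X^{[i]}$, there is a break $g_h$ between $v_h$ and $v'_h$ for every $h$. We have
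\[
v_h-2^{h-1}\le g_h\le v_h+2^{h-1}-1 .
\]
For $h'>h$, both $g_{h'}$ and $g_{h'}+1$ are outside the subtree of $v_h$. Thus $g_{h'}\ge v_h+2^h$ or $g_{h'}\le v_h-2^h-1$, which gives the separation.

Finally, let $j_h\ge1$ count the breaks in the subtree of $v_h'$ together with $v_h$. These sets are disjoint for different $h$. By part 2, the $h$th factor has norm at most $1+2\norm{X_{v'_h}}\le C^{j_h}$. Multiplying gives the norm bound.
\end{proof}

A leaf can therefore matter only when there are many well-separated breaks. We now damp such inputs by a function of low rank. Choose $s_1,\dots,s_Q\in\{0,1\}^{2nP}$ so that
\[
\kappa(\zeta)=\frac1Q\sum_{q=1}^Q(-1)^{\langle s_q,\zeta\rangle}
\]
satisfies $|\kappa(\zeta)|\le\rho$ for every $\zeta\ne0$. A random choice works with positive probability, by Hoeffding's inequality and $2\cdot2^{2nP}\exp(-Q\rho^2/2)<1$.

Put $\zeta_g=y_g\oplus y_{g+1}$ for $g\in[m-1]$, and $\zeta_g=0$ for other integers $g$. Define
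\[
\Pi=\prod_{g\in\mathbb Z}\kappa(\zeta_g,\dots,\zeta_{g+P-1}),\qquad
\Psi(y_1,\dots,y_m)=\Pi\cdot X_{0n}.
\]
Let $\omega$ be the number of windows $[g,g+P-1]$ that contain the index of a break. Then $|\Pi|\le\rho^\omega$, and $\omega$ is at least the number $j$ of breaks. Lemma~\ref{lem:newton} and $\theta\le1$ give
\[
\Psi(y,\dots,y)=f(y),\qquad|\Psi|\le1\ \text{ everywhere}.
\]

\begin{lemma}[Low Rank at Every Cut]\label{lem:cut}
Cut the $2nm$ input bits into a prefix and a suffix. Across this cut there is a function $\wh\Psi$ of rank at most $(K+3)(n+1)Q^{P+1}$ such that
\[
|\Psi-\wh\Psi|\le\delta_*:=(n+1)\,\theta^{P(K-\lceil\log P\rceil)}
\]
everywhere. Moreover, $\wh\Psi=\Psi$ unless there are $K$ breaks at pairwise distance at least $2$.
\end{lemma}

\begin{proof}
Choose $i$ so that all blocks before $i$ are in the prefix and all blocks after $i$ are in the suffix. Let $\wh X=X^{[i]}$ if $i$ is a leaf, and $\wh X=X$ otherwise. Set $\wh\Psi=\Pi\cdot\wh X_{0n}$.

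Suppose $\wh\Psi\ne\Psi$ at some input, and take the breaks from Lemma~\ref{lem:newton}. They are pairwise at distance at least $2$. Those with $h>\lceil\log P\rceil$ are pairwise more than $P$ apart, so $\omega\ge P(K-\lceil\log P\rceil)$. Hence
\[
|\Psi-\wh\Psi|\le(n+1)C^j\rho^\omega\le(n+1)\theta^\omega\le\delta_* .
\]

For the rank, call a matrix function a \emph{term} if it is a matrix depending on the prefix times a matrix depending on the suffix. Each entry of a term has rank at most $n+1$.

If $i$ is a leaf, its value has been set to zero and needs no terms. Suppose $i$ is internal. The diagonal matrix in \eqref{eq:D} is a product of commuting diagonal matrices, each depending on one bit. So $D(y_i)$ is a sum of two terms, and $X_i$ is a sum of four. At each ancestor of $i$, the ancestor's own block and its other subtree lie on the same side of the cut. By \eqref{eq:newton}, each ancestor therefore adds one term. In both cases $\wh X$ is a sum of at most $K+3$ terms.

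The factor of $\Pi$ with index $g$ reads only blocks $g,\dots,g+P$. So at most $P+1$ factors depend on both sides of the cut. Each is an average of $Q$ characters and has rank at most $Q$. Rank is submultiplicative under entrywise products, which completes the proof.
\end{proof}

\paragraph{The model.}
Let $\nu$ divide $n$, let $\Sigma=\{0,1\}^\nu$, let $T\ge2nm/\nu+1$, and let $\beta\ge\ln(4nm)$. A sequence consists of some padding, then $m$ blocks, then one last token.
\begin{itemize}
\item The padding and the first block are uniform.
\item In later blocks, token $z$ has logit $\frac\beta2\sum_{k=1}^\nu(-1)^{z_k+z^\circ_k}$, where $z^\circ$ is the corresponding token of the first block. So each bit is copied independently, with error probability at most $\exp(-\beta)$.
\item At the last position, token $z$ has logit $\frac12(-1)^{z_1}\Psi(y_1,\dots,y_m)$.
\end{itemize}
These logits are mean-centered. Call a sample \emph{faithful} if all its blocks agree. This event has probability at least $1-2nm\exp(-\beta)\ge1/2$. It is independent of the padding and the first block.

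In $\calL_t$, every column that does not predict the last token is an affine function of the at most $2n$ bits of the first block that lie in the history. In the remaining columns, replace $\Psi$ by $\wh\Psi$, and call the result $\wh\calL_t$. By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:modelrank}
M\text{ is }(d_*,\delta_*)\text{-low rank},\qquad d_*=(K+5)(n+1)Q^{P+1}.
\end{equation}

To prove hardness, we use a standard discrepancy argument.

\begin{fact}[Inner Product Has High Approximate Rank]\label{fact:ip}
If a real matrix $G(a,b)$ satisfies $\E_{a,b}|G-f|\le1/4$ for uniform $a,b$, then its rank $r$ is at least $2^{n/8}$.
\end{fact}

\begin{proof}
Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the column space of $G$ with the norm $\E_a|\cdot|$. This gives $G(a,b)=\sum_{i=1}^ru_i(a)v_i(b)$, with $\E|u_i|=1$ and $|v_i(b)|\le\E_a|G(a,b)|$.

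Since $\E|G|\le5/4$, Markov's inequality shows that the sets
\[
\mathcal A=\Bigl\{a:\sum_i|u_i(a)|\le8r\Bigr\},\qquad\mathcal B=\{b:\E_a|G(a,b)|\le10\}
\]
each have probability at least $7/8$. So $\E[fG\mathbf 1_{\mathcal A\times\mathcal B}]\ge3/4-1/4=1/2$. On the other hand, $f$ is a Hadamard matrix, so $|\E[f(a,b)u(a)v(b)]|\le2^{-n/2}\norm u_\infty\norm v_\infty$ for all $u,v$. Hence $1/2\le80r^22^{-n/2}$. This gives $r\ge2^{n/4}/13\ge2^{n/8}$, as $n\ge32$.
\end{proof}

\begin{lemma}[Hardness]\label{lem:hard}
The model $M$ is $(c_0n/m)$-hard for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Let $M'$ be an ISAN of dimension $W\ge2$. Fix the padding, and fix the bits $z'\in\{0,1\}^{\nu-1}$ of the last token other than its first bit. Let $h_y$ be the padding followed by $m$ copies of $y=(a,b)$, and put
\[
G(a,b)=L_{M'}[(0,z')\mid h_y]-L_{M'}[(1,z')\mid h_y].
\]
Up to fixed vectors at the two ends, $G$ is a product of $2m$ matrices of size $W\times W$. Each of them depends only on $a$ or only on $b$. Expanding the product gives $\operatorname{rank}G\le W^{2m}$.

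Let $\sigma$ be the logistic function. Given $h_y$ and $z'$, the remaining bit is $0$ with probability $\sigma(f(y))$ under $M$, and with probability $\sigma(G(y))$ under $M'$. Under $M$ conditioned on faithfulness, the padding, $y$ and $z'$ are independent and uniform.

\emph{Logit error.} If $\Delta(M,M')\le1/8$, then $|G-f|\le1/4$ everywhere. Fact~\ref{fact:ip} gives $2m\log W\ge n/8$.

\emph{KL divergence.} For $s=\pm1$, let $k_s(g)$ be the divergence $\KL(\mathrm{Ber}(\sigma(s))\|\mathrm{Ber}(\sigma(g)))$. It is convex in $g$ and vanishes only at $g=s$. So there is an absolute $c_1>0$ with $|g-s|\le1/8+k_s(g)/c_1$ for all $g$.

By the chain rule and averaging, some choice of the padding and $z'$ satisfies $\E_yk_{f(y)}(G(y))\le2\KL(M\|M')$. If $\KL(M\|M')<c\le c_1/16$, then $\E|G-f|\le1/4$. Again $2m\log W\ge n/8$.

\emph{Total variation.} For two joint distributions, the expected total variation distance between their conditionals is at most twice the distance between the joint distributions. So some choice of the padding and $z'$ satisfies $\E_y|\sigma(G)-\sigma(f)|\le4\TV(M,M')$.

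The function $\varphi(g)=(2\sigma(g)-1)/(2\sigma(1)-1)$ is $O(1)$-Lipschitz and fixes $\pm1$. Jackson's theorem says that a $1$-Lipschitz function on $[-1,1]$ is within $O(1/k)$ of a polynomial of degree $k$. So some polynomial $q$ of degree $k=O(\lambda)$ is within $1/8$ of $\varphi$ on $[-2\lambda,2\lambda]$. This interval contains the range of $G$ when the last-token logits are bounded by $\lambda$.

If $\TV(M,M')<c$ and $c$ is small enough, then $\E|q(G)-f|\le1/4$. The matrix $q(G)$, formed entrywise, has rank at most $(1+W^{2m})^k\le W^{3mk}$. Fact~\ref{fact:ip} gives $3mk\log W\ge n/8$.

In all three cases, a small enough $c_0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose parameters in \eqref{eq:modelrank} and Lemma~\ref{lem:hard}.

(a) Take $\nu=P=1$, $n=\lfloor s^{1/20}\rfloor$, $K=\lfloor\frac12\log n\rfloor$ and $Q=\lfloor d^{1/3}\rfloor$. Then $m\le2\sqrt n$. For large $s$ we have $2nm+1\le T$ and $d_*\le d$. Also $\theta=O(d^{3/40-1/6})$, so $\theta\le d^{-1/12}$. Since $K\ge\frac1{40}\log s-2$, we get $\delta_*\le(n+1)d^{-K/12}\le d^{-c\log s}$. Finally, $c_0n/m\ge c_0\sqrt n/2\ge s^c$.

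(b) Take $\nu=n=\lceil T\log d\rceil^3$ and $K=\lfloor\log T\rfloor-2$. Then $2m+1\le T$, and $c_0n/m\ge(T\log d)^2$ for large $d$. Since $\log n=o(\log d)$, we can let $P\to\infty$ so slowly that $P\le\log T$ and $P\log(nP)=o(\log d)$. Set
\[
Q=\Bigl\lfloor\Bigl(\frac d{(K+5)(n+1)}\Bigr)^{1/(P+1)}\Bigr\rfloor .
\]
Then $d_*\le d$ and $Q^P=d^{1-o(1)}$. Therefore
\[
\theta^P=(C\sqrt{5nP})^PQ^{-P/2}=d^{-1/2+o(1)},
\]
and in particular $\theta\le1$ eventually. As $K-\lceil\log P\rceil=(1-o(1))\log T$, we obtain $\delta_*=d^{-(1/2-o(1))\log T}$.

(c) In a splice of faithful samples, $g$ can be a break only if a splice point lies strictly inside the union of blocks $g$ and $g+1$. So one splice point accounts for at most two breaks, and these are adjacent. With at most $K-1$ points there cannot be $K$ breaks at pairwise distance at least $2$. Lemma~\ref{lem:cut} then gives \eqref{eq:good} with $\delta=0$. The at most $K$ samples are all faithful except with probability $2nmK\exp(-\beta)$. This is at most $p$ for large $\beta$.
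\end{proof}

\begin{remark}[Average Error]\label{rem:avg}
\citet{gls2} measure the mean absolute error of a rank-$d$ approximation on a random entry. The history is a sample prefix followed by a uniform token, the future comes from an independent sample, and the predicted token is uniform. If both samples are faithful, the resulting sequence has at most two breaks, and these are adjacent. So for $K\ge2$ the mean error of our model is at most $4nm\delta_*\exp(-\beta)$. With $\beta=T$, the binary model in (a) has logits bounded by $T/2$ and mean error $2^{-\Omega(T)}$. It is still $s^c$-hard.
\end{remark}

\begin{remark}[Unbounded Logits]\label{rem:rigid}
Without a bound on the logits, small total variation distance leaves $G$ unconstrained on a small constant fraction of its entries. Extending Lemma~\ref{lem:hard} by this route would require a rigidity bound for the Hadamard matrix; see \citet{aw} for such questions. We do not prove such a bound.
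\end{remark}

\subsection{Learning a Proper Model from Logit Queries}

The learner draws $N$ fresh samples from $M$ for each list $\calX_I$ and runs Algorithm~\ref{alg}. Let $\gamma=\epsilon/(4T)$, and choose $N=O\bigl(\frac{dT}\epsilon\log\frac{dT|\Sigma|}\epsilon\bigr)$ so that
\begin{equation}\label{eq:N}
(4dNT|\Sigma|+1)^{12d}\exp\bigl(-\gamma(N-12d)\bigr)\le\gamma .
\end{equation}
We show that the learner rarely aborts, and that each node serves most unseen sequences.

\begin{lemma}[Only Short Splices Matter]\label{lem:abort}
If $M$ is $(d,\delta)$-low rank on $\ell$-splices with failure probability $p$, then the learner aborts with probability at most $TN^{\ell+1}p$.
\end{lemma}

\begin{proof}
Fix an internal node $I=(s,t]$ of depth $j\le\ell-1$. Partition $[T]$ into $j+2$ intervals: the two children of $I$, and for each proper ancestor of $I$, its child off the path to $I$. Assign to each interval the sample list of its parent.

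Consider any string formed by a row and a column of the matrix $Z$ at $I$. On each interval, it agrees with a word of some sample from the assigned list. On the two children of $I$, this is the definition of $Z$. On the other intervals it follows by induction down the tree, because each $U_\mu$ and $V_\mu$ consists of rows and columns from the node split at $\mu$.

Now choose one sample index for each interval, and splice the chosen samples into $x\in\Sigma^T$. There are at most $N^{\ell+1}$ choices. For each fixed choice, $x$ has law $M_S$ with $|S|\le j+1\le\ell$. (If the two children of $I$ use the same index, their common boundary is left out of $S$.) By a union bound over nodes and choices, all these sequences satisfy \eqref{eq:good}, except with probability $TN^{\ell+1}p$.

Assume they do. Consider an entry of $Z^1$ whose row is $h\in\Sigma^\mu$ and whose column is $fz^\#\bot\cdots\bot$, with $f$ a string of ordinary tokens. An ordinary token in a word equals the token of the underlying sample at that position. So $hf$ is a prefix of one of the spliced sequences, and the entry is within $\delta$ of $\wh\calL_\mu(h,(f,z))$. All other rows and columns of $Z^1$ are zero. Thus $Z^1$ is within $\delta$ of rank $d$. Since $Z^2$ has rank at most $1$, neither call to Lemma~\ref{lem:cross} aborts.
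\end{proof}

\begin{lemma}[Generalization at a Node]\label{lem:gen}
Fix an internal node $I$, and draw $x\sim M$ independently of the learner. The probability that $I$ is completed and its triple does not serve $x$ is at most $2\gamma$.
\end{lemma}

\begin{proof}
Condition on the samples at the ancestors of $I=(s,t]$, and assume no ancestor aborted. This fixes $U_s$ and $V_t$, each of length at most $4d$. The list $\calX_I$ still consists of $N$ independent samples.

The function $F$ is fixed. So by Lemma~\ref{lem:cross}, the triple at $I$ is determined by the four lists used in each of the two calls. These lists fill at most $12d$ slots. A slot is either empty or is named by a sample index, a word of that sample, and a member of $U_s$ or $V_t$. Hence there are at most $(4dNT|\Sigma|+1)^{12d}$ descriptions.

Fix a description, and condition on the at most $12d$ samples it names. Suppose it defines a triple that fails to serve a random sequence with probability greater than $\gamma$. Then it serves all the remaining samples with probability at most $\exp(-\gamma(N-12d))$. The actual triple serves all of $\calX_I$, by Lemma~\ref{lem:prop}. By \eqref{eq:N} and a union bound, the node outputs a triple with failure rate above $\gamma$ with probability at most $\gamma$. The claim follows.
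\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Sampling uses at most $NT^2$ queries. Each of the $T-1$ matrices $Z$ has at most $4dNT|\Sigma|$ rows and columns. So Lemmas~\ref{lem:cross} and~\ref{lem:proper} give the running time and show that $M'$ is an ISAN of dimension $d$.

By Lemma~\ref{lem:prop}, $\Delta_x(M,M')\le\Lambda\delta$ unless the learner aborts or some node fails to serve $x$. By Lemmas~\ref{lem:abort} and~\ref{lem:gen}, this has probability at most $TN^{\ell+1}p+2\gamma T\le\epsilon$. The total variation bound follows from \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
The stated precision makes the rounding error at most $\eta=\epsilon/(4T(\Lambda+1))$. Let $M$ be the model whose next-token distributions are the softmaxes of the rounded answers. Mean-centering those answers gives an exact logit oracle for $M$, and $\Delta(M,M_0)\le2\eta$. So $M$ is $(d,2\eta)$-low rank, and $\TV(M,M_0)\le4T\eta$ by \eqref{eq:tv}. Applying Theorem~\ref{thm:learn} to $M$ gives
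\[
\E[\TV(M_0,M')]\le\epsilon+4T(\Lambda+1)\eta=2\epsilon .\qedhere
\]
\end{proof}

\end{document}
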